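\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf The Cube-Root Exponent of Learning a Pair of DNFs\\
Defining a Partial Boolean Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider partial Boolean functions of $n$ variables defined by two
disjunctive normal forms (DNFs) that are never true together.
Stein and Andres hypothesized that such functions are easier to learn than
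total functions, and left this open for DNFs.
We give a polynomial-time algorithm that finds, for any data labeled by such a
pair with $s$ terms, a consistent DNF with $n^{O(n^{1/3}\log^2 s)}$ terms.
Under the exponential time hypothesis (ETH), we prove that the exponent $1/3$
is optimal, and that data labeled by a single DNF admit no exponent below $1/2$.
In this sense, partial functions are easier to learn.
For the problem of finding a shortest pair, whose length we denote by $\OPT$,
we show that length $n^{O(\sqrt{\OPT}\log\OPT)}$ is attainable in polynomial
time and that, under ETH, length $n^{\OPT^{1/2-\delta}}$ is not.
\end{abstract}

\section{Introduction}

A classifier that may abstain can be written as two sets of rules, one for
accepting and one for rejecting, such that no input triggers both.
If the rules are conjunctions of literals, the classifier is a pair of
non-contradicting DNFs.
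Such a pair defines a partial Boolean function.

\citet{SA} hypothesized that partial functions are easier to learn than total
functions.
They refuted this for forms that can be negated at no cost, such as decision
trees.
For DNFs, they proved that a shortest pair is hard to approximate within a
sublogarithmic factor, and left the hypothesis open.

To compare two problems that are both hard, one needs an algorithm for the
first that beats a lower bound for the second.
We look for these at the scale of the known algorithms, which is exponential.
Given data on $n$ variables that are labeled by a DNF of polynomial size,
\citet{ABFKP} find a consistent DNF of size $2^{\tilde O(\sqrt n)}$.
To our knowledge, nothing better was known for data labeled by a pair.

Our main result is that the second form of a pair lowers this exponent from
$1/2$ to $1/3$, although the algorithm is given neither form
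(Theorem~\ref{thm:alg}), and that $1/3$ is optimal under ETH
(Theorem~\ref{thm:hard}).
A simpler variant of the reduction supplies the benchmark, namely that $1/2$
cannot be lowered without the second form.
The same exponents govern PAC learning with DNF hypotheses, for algorithms
whose time is polynomial in the inverse of the error
(Corollary~\ref{cor:pac} and Theorem~\ref{thm:pac}).
If the output must itself be a pair, we determine the exponent in terms of the
optimum, which replaces the logarithmic lower bound by a tight exponential one
(Theorems~\ref{thm:pairalg} and~\ref{thm:pairhard}).
In terms of $n$, we can only place the exponent of this last problem between
$1/3$ and $1/2$.
See Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Data labeled by & Output & Log.\ of length & Upper bound & Lower bound\\
\midrule
a pair & one DNF & $n^{1/3}$ & Theorem~\ref{thm:alg} & Theorem~\ref{thm:hard}\\
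a pair & a pair & $\OPT^{1/2}$ & Theorem~\ref{thm:pairalg} & Theorem~\ref{thm:pairhard}\\
one DNF & one DNF & $n^{1/2}$ & \citet{ABFKP} & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Length attainable in polynomial time for data labeled by forms of size
$\poly(n)$. Upper bounds hold up to factors $\poly(\log n)$. Lower bounds assume
ETH and exclude every smaller exponent.}
\label{tab}
\end{table}

\section{Related Work}

Learning DNFs by DNFs of polynomial size is \textsc{np}-hard \citep{PV,ABFKP}.
It is possible in time $2^{O(\sqrt{n\log s}\log n)}$ for $s$ terms if the
hypothesis may be as large as this bound \citep{ABFKP}.
\citet{HKSS} give a simpler algorithm with the same bound, which guesses a short
conjunction called a seed and takes the literals common to the positive examples
that satisfy it.
They also show that the exponent $1/2$ is optimal for equivalence queries.
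\citet{CRGS} obtain quasi-polynomial lower bounds for learning monotone circuits
under the randomized ETH.

With polynomial threshold functions as hypotheses, all DNFs of polynomial size
can be learned in time $2^{\tilde O(n^{1/3})}$ \citep{KS}.
That algorithm does not produce a DNF, and ours does not use polynomials.
We take the covering strategy from \citet{HKSS}.
Conditioning on frequently falsified literals of an unknown term is also used by
\citet{DKR}.

If the two DNFs are complementary, so that they define a total function, then
learning takes quasi-polynomial time \citep{EH}, and polynomial time with
membership queries \citep{Bs}.
Theorem~\ref{thm:pairhard} shows that giving up totality makes the search for a
pair exponentially harder.
Theorem~\ref{thm:pairalg} is an application of the algorithm of \citet{EH}.

Our reduction builds on several known ideas.
Points with few zeros force short terms in the approximate fingerprints of
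\citet{An}.
Dispersers and list-recoverable codes create gaps for covering problems in the
work of \citet{Um} and \citet{LZ}.
Soundness against lists of values is studied by \citet{BK}.
Decoding a tensor code from a small random subgrid is due to \citet{GGR}; see
also \citet{HRW}.

\section{Problem Statement}

We call $(A,B)$ \emph{labeled data} if $A,B\subseteq\{0,1\}^n$ are disjoint and
non-empty, and we write $N=|A|+|B|$.
We assume $n\ge2$.
A \emph{term} is a set of literals on distinct variables, read as a conjunction.
A \emph{DNF} is a set of terms, read as a disjunction.
Its \emph{length} is the sum of the sizes of its terms.

\begin{definition}[cf.~\citealp{SA}]
A DNF \emph{separates} $(A,B)$ if it is true on $A$ and false on $B$.
A pair $(\theta,\theta')$ of DNFs is \emph{feasible} for $(A,B)$ if $\theta$ is
true on $A$, $\theta'$ is true on $B$, and no point of $\{0,1\}^n$ satisfies
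both.
The problem \textsc{partial-separation} asks for a feasible pair of minimum
total length.
We denote this length by $\OPT$.
\end{definition}

\begin{definition}
\label{def:pac}
An algorithm \emph{learns pairs by DNFs} if it does the following.
It receives $n$, $s\ge3$, $\varepsilon>0$ and independent examples from a
distribution on labeled points whose support has a feasible pair with at most
$s$ terms in each form.
With probability at least $2/3$, it outputs a DNF of error at most
$\varepsilon$.
An algorithm \emph{learns DNFs by DNFs} if it does the same whenever the support
is separated by a DNF with at most $s$ terms.
\end{definition}

\begin{remark}
\label{rem}
\begin{enumerate}[a)]
\item The first form of a feasible pair separates $(A,B)$.
Neither form contains the empty term, so the length of the pair bounds its
number of terms.
\item Writing every point of the data as a term gives a feasible pair of length
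$nN$.
Suppose an algorithm has an integer parameter $\lambda$, runs in time
$M_\lambda\poly(N)$ with $M_\lambda\ge2^\lambda$, and finds a solution of length
at most $M_\lambda$ for the right value of $\lambda$.
Run it for all $\lambda$ with $M_\lambda\le N$, and keep the shortest among the
solutions found and the trivial one.
This takes time $\poly(nN)$, needs no knowledge of the right $\lambda$, and
gives length at most $nM_\lambda$.
\end{enumerate}
\end{remark}

\section{Preliminaries}

\subsection{Terms and Clauses}

For a set $P$ of points and a set $F$ of literals, let $P[F]$ be the set of
points of $P$ that satisfy all literals of $F$.
For non-empty $P$, let $v_P(\ell)$ be the fraction of points of $P$ that falsify
the literal $\ell$.
The \emph{hull} of $P$ is the term $\{\ell\mid v_P(\ell)=0\}$.
The \emph{clauses} of a feasible pair $(\theta,\theta')$ are the sets
$\{\neg\ell\mid\ell\in T'\}$ for $T'\in\theta'$.

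\begin{lemma}
\label{lem:meet}
Every term of $\theta$ intersects every clause.
Every term that intersects every clause is false on $B$.
\end{lemma}

\begin{proof}
Two terms have no common satisfying point iff they contain opposite literals.
Every point of $B$ falsifies all literals of some clause.
\end{proof}

\subsection{Decision Trees}

The \emph{rank} of a leaf is $0$.
An interior node whose children have ranks $\varrho_0,\varrho_1$ has rank
$\max\{\varrho_0,\varrho_1\}$ if these differ, and $\varrho_0+1$ otherwise.

\begin{theorem}[\citealp{EH}]
\label{thm:eh}
If labeled data are consistent with a decision tree of rank at most $\varrho$,
then a consistent tree with at most $(n+1)^\varrho$ leaves can be found in time
$(n+1)^{O(\varrho)}\poly(N)$.
\end{theorem}

\subsection{Satisfiability}

ETH states that, for some $c>0$, no algorithm decides 3-\textsc{sat} on $m$
variables in time $2^{cm}$.
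The randomized ETH states the same for algorithms with bounded error.
We refer to the clauses of a 3-CNF as \emph{constraints}.
The next theorem combines sparsification \citep{IPZ}, PCPs of quasi-linear
length \citep{BS,Di} and the reduction to bounded occurrence \citep{PY}.

\begin{theorem}
\label{thm:pcp}
There are constants $\gamma,\Delta>0$ with the following property.
Consider 3-CNFs with $m$ constraints in which each variable occurs at most
$\Delta$ times.
Call such a formula \emph{far from satisfiable} if every assignment violates at
least $\gamma m$ constraints.
Under ETH, for every $\eta>0$, no algorithm distinguishes satisfiable formulas
from those far from satisfiable in time $2^{O(m^{1-\eta})}$.
Under the randomized ETH, no algorithm with bounded error does.
\end{theorem}

\section{Approximation}

\subsection{One Form}

In this section, we construct a separating DNF with the exponent $1/3$.
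Fix a feasible pair $(\theta,\theta')$ with at most $s\ge3$ terms in each form.
It is used only in the analysis.
Let $t$ be the least power of two with $t\ge\max\{8,n^{1/3}\}$, and let
\[
\lambda=\lceil\ln s\rceil,\qquad \tau=128\lambda t .
\]

By Lemma~\ref{lem:meet}, it suffices to find a large subset of $A$ whose hull
intersects all clauses.
We collect a set $U$ of literals of which each remaining point falsifies only
$O(n/t)$.
If a clause has $t$ true literals in $U$, then a sample of $U$ at rate $1/t$ is
likely to contain one of them.
A point falsifies only $O(n/t^2)=O(t)$ sampled literals on average, and these
can be guessed.
The difficulty is to make many clauses have $t$ true literals in $U$.
We achieve this by eliminating terms of $\theta$ one after another, in such a
way that the terms which take their place meet the clauses in new literals.

\begin{definition}
A \emph{state} $(P,U)$ consists of a non-empty set $P\subseteq A$ and a set $U$
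of literals such that every point of $P$ falsifies at most $2|U|/t$ literals of
$U$.
A \emph{seed} of this state is a set $\rho$ of at most $t\lambda$ literals with
$|P[\rho]|\ge|P|/s$.
For a seed $\rho$, let
\[
W(\rho)=\{\ell\notin U\mid v_{P[\rho]}(\ell)\le1/t\}.
\]
The state is \emph{saturated} if $|W(\rho)|\le t^2$ for every seed $\rho$.
\end{definition}

As $|U|\le2n\le2t^3$, every point of a state falsifies at most $4t^2$ literals
of $U$.

\begin{lemma}
\label{lem:seed}
Let $(P,U)$ be a state.
\begin{enumerate}
\item Let $\rho$ be a seed, and let $P'$ be the set of points of $P[\rho]$ that
falsify at most $2|W(\rho)|/t$ literals of $W(\rho)$.
Then $(P',U\cup W(\rho))$ is a state, and $|P'|\ge|P|/(2s)$.
\item For every term $T$ with $|P[T]|\ge|P|/s$, there is a seed $\rho$ with
$T\setminus U\subseteq W(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A point of $P[\rho]$ falsifies at most $|W(\rho)|/t$ literals of $W(\rho)$
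on average.
By Markov's inequality, $|P'|\ge|P[\rho]|/2$.
The sets $U$ and $W(\rho)$ are disjoint, so the two bounds on falsified literals
add up as required.

(2) Start from $\rho=\emptyset$.
While some $\ell\in T$ has $v_{P[\rho]}(\ell)>1/t$, add $\ell$ to $\rho$.
Throughout, $P[T]\subseteq P[\rho]$, and so
$|P|/s\le|P[\rho]|\le(1-1/t)^{|\rho|}|P|$.
Thus, the process ends with $|\rho|\le t\ln s$.
\end{proof}

To \emph{saturate} a state, we apply Lemma~\ref{lem:seed}(1) to the
lexicographically first seed with $|W(\rho)|>t^2$, for as long as there is one.
These seeds need not be related to $\theta$, so saturation requires no
branching.

\begin{definition}
\label{def:run}
A \emph{run} from a non-empty set $P_0\subseteq A$ starts in the state
$(P_0,\emptyset)$ and has at most $\tau$ \emph{rounds}.
A round first saturates the current state $(P,U)$.
Then it either stops the run, or \emph{excludes} a literal $\ell$ with
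$v_P(\ell)\ge1/(4n)$ by replacing $P$ with $P[\{\neg\ell\}]$.

Fix a family $H$ of $\poly(n)$ maps from the literals to $\{0,\dots,t-1\}$ such
that the values of a random member are uniform and pairwise independent.
The \emph{successors} of $P_0$ are the non-empty sets $P[F]$ such that $(P,U)$
is the last state of a run from $P_0$ and $F$ has one of the following forms:
\begin{enumerate}[(a)]
\item $F=W(\rho)\setminus Z$, where $\rho$ is a seed and $|Z|\le4t$;
\item $F=\{\ell\mid v_P(\ell)<1/(4n)\}$;
\item $F$ is any set of at most $t$ literals;
\item $F=(U\cap h^{-1}(0))\setminus Z$, where $h\in H$ and $|Z|\le512t$.
\end{enumerate}
\end{definition}

For $H$, one can take the affine maps of a finite field of characteristic two,
truncated to $\log_2t$ bits.

\begin{lemma}
\label{lem:cost}
There are $n^{O(t\lambda)}$ successors of $P_0$, and they can be listed in time
$n^{O(t\lambda)}\poly(N)$.
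Every state $(P,U)$ of a run satisfies $|P|\ge n^{-O(t\lambda)}|P_0|$.
\end{lemma}

\begin{proof}
Each round has at most $2n+1$ outcomes, and each state has $n^{O(t\lambda)}$
seeds and sets $F$.
Every step of saturation adds more than $t^2$ literals to $U$.
So an entire run has at most $2n/t^2\le2t$ such steps, and
$|P|\ge(2s)^{-2t}(4n)^{-\tau}|P_0|$.
\end{proof}

\begin{lemma}
\label{lem:main}
For every non-empty $P_0\subseteq A$ and every non-empty set $\cC$ of clauses,
there is a successor of $P_0$ that has at least $n^{-O(t\lambda)}|P_0|$ points
and whose hull intersects at least $|\cC|/64$ clauses of $\cC$.
\end{lemma}

\begin{proof}
The hull of $P[F]$ contains $F$.
By Lemma~\ref{lem:cost}, it suffices to exhibit a run and a set $F$ as in
Def.~\ref{def:run} such that $F$ intersects at least $|\cC|/64$ clauses of $\cC$
and $|P[F]|\ge n^{-O(t)}|P|/s$.

Firstly, we say when the run stops.
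Let $(P,U)$ be the saturated state of round $i$.
As $\theta$ is true on $P$, some $T_i\in\theta$ has $|P[T_i]|\ge|P|/s$.
For each $C\in\cC$, choose a literal $\ell_i(C)\in T_i\cap C$, by
Lemma~\ref{lem:meet}.
Consider three properties of $C$:
\begin{enumerate}[(a)]
\item $\ell_i(C)\notin U$;
\item $v_P(\ell_i(C))<1/(4n)$;
\item $\ell_i(C')=\ell_i(C)$ for more than $|\cC|/t$ clauses $C'\in\cC$.
\end{enumerate}
If one of them holds for at least $|\cC|/6$ clauses, we stop and choose $F$ of
the corresponding form, as follows.

For (a), take the seed $\rho$ that Lemma~\ref{lem:seed}(2) gives for $T_i$.
The literals $\ell_i(C)$ of the clauses with property (a) lie in $W(\rho)$, and
$|W(\rho)|\le t^2$ by saturation.
For uniform $x\in P[\rho]$, let $Z$ be the set of literals of $W(\rho)$ that $x$
falsifies.
The expectation of $|Z|$ is at most $t$.
Among the clauses with property (a), the expected fraction with
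$\ell_i(C)\in Z$ is at most $1/t\le1/8$.
So, with probability at least $1/2$, both $|Z|\le4t$ and this fraction is at
most $1/2$.
Take the most likely such $Z$ and $F=W(\rho)\setminus Z$.
Then $F$ intersects at least $|\cC|/12$ clauses, and
$|P[F]|\ge(2n+1)^{-4t}|P|/(2s)$.

For (b), the set $F$ of form (b) intersects at least $|\cC|/6$ clauses, and
$|P[F]|\ge|P|/2$ by a union bound.

For (c), let $F$ consist of the literals $\ell_i(C)$ of the clauses with
property (c).
Then $|F|<t$, and $F$ intersects at least $|\cC|/6$ clauses.
As $F\subseteq T_i$, we have $|P[F]|\ge|P|/s$.

Secondly, we say which literal is excluded if the run does not stop.
In this case, the set $\cG_i$ of clauses of $\cC$ with none of the three
properties has $|\cG_i|\ge|\cC|/2$.
We exclude $\ell_i(C)$ for some $C\in\cG_i$, which is allowed as (b) fails.
For $T\in\theta$, let $o_i(T)$ be the fraction of $C\in\cG_i$ with
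$\ell_i(C)\in T$.
Let $\theta_i$ be the set of terms of $\theta$ that contain none of the first
$i$ excluded literals, and let
\[
\Psi_i=\sum_{T\in\theta_i}\exp\bigl(o_1(T)+\dots+o_i(T)\bigr).
\]
If $C\in\cG_i$ is uniform, a term $T\in\theta_{i-1}$ stays in $\theta_i$ with
probability $1-o_i(T)$.
Since $(1-o)e^o\le1$, the expectation of $\Psi_i$ is at most $\Psi_{i-1}$.
We choose $C$ such that $\Psi_i\le\Psi_{i-1}$.
Thus, $\Psi_i\le\Psi_0\le s$ for all $i$.
The term $T_j$ is true at a point that falsifies the first $j-1$ excluded
literals.
So $T_j\in\theta_{j-1}$, and
\begin{equation}
\label{eq:overlap}
\sum_{i<j}o_i(T_j)\le\ln\Psi_{j-1}\le\lambda .
\end{equation}

Thirdly, suppose that all $\tau$ rounds exclude a literal, and let $(P,U)$ be
the last state.
We claim that, for every $x\in P$, at least $|\cC|/16$ clauses of $\cC$ contain
$t$ literals of $U$ that are true at $x$.

There are at least $\tau|\cC|/2$ pairs $(i,C)$ with $C\in\cG_i$.
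The literal $\ell_i(C)$ of each pair lies in $U$, because (a) fails and $U$ only
grows.
Call the pair \emph{fresh} if $\ell_i(C)\in T_j$ for fewer than $4\lambda$
indices $j>i$.
By \eqref{eq:overlap}, there are at most $\tau\lambda|\cC|$ triples $(i,C,j)$
with $i<j$, $C\in\cG_i$ and $\ell_i(C)\in T_j$.
Hence, at least $\tau|\cC|/4$ pairs are fresh.

A given literal $\ell$ belongs to fresh pairs of at most $4\lambda$ rounds.
Indeed, if $i$ is the first such round, then every other such round $j$ has
$j>i$ and $\ell\in T_j$.
In each round, $\ell$ belongs to at most $|\cC|/t$ pairs, because (c) fails.
The point $x$ falsifies at most $4t^2$ literals of $U$.
So it falsifies the literals of at most
\[
4t^2\cdot4\lambda\cdot|\cC|/t=\tau|\cC|/8
\]
fresh pairs, and satisfies those of at least $\tau|\cC|/8$.
Each clause occurs in at most $\tau$ of the latter pairs.
So at least $|\cC|/16$ clauses occur in at least $\tau/16$ of them.
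Such a clause contains at least $\tau/(16\cdot4\lambda)\ge t$ distinct literals
of $U$ that are true at $x$.
This proves the claim.

Fourthly, choose $x\in P$ and $h\in H$ uniformly and independently.
Let $Z$ be the set of literals of $U\cap h^{-1}(0)$ that $x$ falsifies, and let
$F=(U\cap h^{-1}(0))\setminus Z$.
By pairwise independence, $h^{-1}(0)$ intersects a given set of $t$ literals
with probability at least $1-\binom t2t^{-2}\ge1/2$.
By the claim, the expected fraction of $\cC$ that $F$ intersects is at least
$1/32$.
So this fraction is at least $1/64$ with probability at least $1/64$.
The expectation of $|Z|$ is at most $4t$, so $|Z|>512t$ with probability at most
$1/128$.
Thus, for some $h$, at least $|P|/128$ points $x$ give both $|Z|\le512t$ and a
fraction of at least $1/64$.
The most frequent $Z$ among these gives a set $F$ of form (d) with
$|P[F]|\ge(2n+1)^{-512t}|P|/128$.
\end{proof}

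\begin{theorem}
\label{thm:alg}
There is a deterministic polynomial-time algorithm that, given labeled data
having a feasible pair with at most $s\ge3$ terms in each form, outputs a
separating DNF of length $n^{O(n^{1/3}\log^2s)}$.
\end{theorem}

\begin{proof}
Suppose first that $\lambda$ is known.
Let $P_0$ be the set of points of $A$ not yet covered.
List all sets obtained from $P_0$ by passing to a successor at most
$64\lambda+1$ times.
By Lemma~\ref{lem:cost}, this takes time $n^{O(t\lambda^2)}\poly(N)$.
Among the sets whose hull is false on $B$, take a largest one, and add its hull
to the output.
Repeat until $A$ is covered.

For the analysis, apply Lemma~\ref{lem:main} repeatedly, with $\cC$ the set of
clauses that the current hull does not intersect.
Hulls grow when sets shrink, and $s(1-1/64)^{64\lambda+1}<1$.
So some listed set has at least $n^{-O(t\lambda^2)}|P_0|$ points and a hull that
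intersects all clauses.
By Lemma~\ref{lem:meet}, this hull is false on $B$.
As $|A|\le2^n$, the algorithm ends after $n^{O(t\lambda^2)}$ terms.
The theorem follows by Remark~\ref{rem}b.
\end{proof}

\begin{corollary}
\label{cor:pac}
Pairs can be learned by DNFs in time $n^{O(n^{1/3}\log^2s)}\poly(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Let $M$ be the bound of Theorem~\ref{thm:alg}, which does not depend on $N$.
There are $2^{O(nM)}$ DNFs with at most $M$ terms.
By Occam's razor \citep{BEHW}, it suffices to apply the algorithm to
$O(nM/\varepsilon)$ examples.
If they all have the same label, we output a constant.
\end{proof}

\subsection{A Pair of Forms}

Theorem~\ref{thm:alg} can be applied to both $(A,B)$ and $(B,A)$, but the two
outputs may contradict each other outside the data.
In this section, we obtain a feasible pair from a decision tree.

\begin{lemma}
\label{lem:rank}
Let $(\theta,\theta')$ be feasible, and let $\theta$ contain $w$ distinct
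literals.
Then the data are consistent with a decision tree of rank at most
$\lfloor\sqrt w\ln(|\theta||\theta'|)\rfloor+1$.
\end{lemma}

\begin{proof}
At a node of the tree, call a term \emph{alive} if the path to the node
falsifies none of its literals.
Let $\xi$ be the number of pairs in $\theta\times\theta'$ of alive terms.
If $\xi=0$, then one of $A$ and $B$ does not reach the node, and we make it a
leaf.
For $\xi\ge1$, we build a subtree of rank at most
$\lfloor\sqrt w\ln\xi\rfloor+1$, by induction on the number of variables not yet
queried.

Each of the $\xi$ pairs contains opposite literals on a variable not yet
queried.
So there is a literal $\ell$ on such a variable for which at least $\xi/w$ of
the pairs $(T,T')$ have $\ell\in T$ and $\neg\ell\in T'$.
Thus, $\ell$ lies in at least a fraction $1/\sqrt w$ of the alive terms of
$\theta$, or $\neg\ell$ lies in such a fraction of those of $\theta'$.
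Query this variable.
In one branch, $\xi$ drops to at most $(1-1/\sqrt w)\xi$, which lowers the bound
on the rank by at least one.
In the other, $\xi$ does not grow.
\end{proof}

\begin{theorem}
\label{thm:pairalg}
There is a polynomial-time algorithm for \textsc{partial-separation} that
outputs a feasible pair of length $n^{O(\sqrt{\min\{n,\OPT\}}\log\OPT)}$.
\end{theorem}

\begin{proof}
An optimal pair has $w\le\min\{2n,\OPT\}$ and $|\theta||\theta'|\le\OPT^2$.
The paths to the $1$-leaves and the paths to the $0$-leaves of a consistent tree
form a feasible pair.
Apply Lemma~\ref{lem:rank}, Theorem~\ref{thm:eh} and Remark~\ref{rem}b.
\end{proof}

\section{Hardness of Approximation}

We now show that the exponent $1/3$ of $n$ in Theorem~\ref{thm:alg} and the
exponent $1/2$ of $\OPT$ in Theorem~\ref{thm:pairalg} are optimal.
Let $\varphi$ be a formula with $m$ constraints as in Theorem~\ref{thm:pcp}.
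Fix an integer $d\ge5$.
Implicit constants may depend on $d$, and $m$ is sufficiently large.
Let
\[
k=\lceil(3m)^{1/d}\rceil,\qquad q=10k,\qquad\kappa=\lceil\log_2m\rceil^{2d},
\]
and let $p$ be a prime with $k^{d-4}\le p\le2k^{d-4}$.
After adding unused variables, we identify the variables of $\varphi$ with
$[k]^d$, where $[k]=\{1,\dots,k\}$.

\subsection{Refutations}

In this section, we encode assignments by words of length $O(m)$ over $\F_p$.
Suppose that a list of candidate symbols is proposed for each position.
We show that, if $\varphi$ is far from satisfiable, lists of average size up to
$p/\kappa$ can be refuted by looking at only $q\kappa$ positions.

\begin{lemma}
\label{lem:codes}
The following maps can be constructed in time $2^{O(kp)}$.
\begin{enumerate}
\item A linear map $E\colon\F_2^k\to\F_2^q$ such that images of distinct
messages differ in at least $q/4$ coordinates.
\item A map $I\colon\F_2^k\to\F_p^q$ with the following property.
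Say that $u\in\F_2^k$ \emph{fits} the lists $L_1,\dots,L_q\subseteq\F_p$ if some
$\sigma\in\F_p$ has $I(u)_e+\sigma\in L_e$ for all $e\in[q]$.
If $\sum_e|L_e|\le qp/2$, then fewer than $2p$ messages fit.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $k$ generators greedily, each at distance at least $q/4$ from the
span of the previous ones.
This is possible because a ball of radius $q/4$ has at most
$2^{0.82q}<2^{q-k}$ points.

(2) Let $I$ be uniformly random.
For given lists, messages fit independently, each with probability at most
$p\prod_e(|L_e|/p)\le p2^{-q}$, by the inequality of arithmetic and geometric
means.
The expected number of choices of lists together with $2p$ fitting messages is
at most $2^{qp}(2^kp2^{-q})^{2p}<1$.
There are $2^{O(kp)}$ choices of lists and messages, and $p^q\le2^{qp}$ possible
values of each $I(u)$.
So the method of conditional expectations fixes these values one by one in time
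$2^{O(kp)}$.
\end{proof}

\begin{definition}
A \emph{block} is a triple $\beta=(h,j,i)$ with \emph{level} $h\in[d]$,
$j\in[q]^{h-1}$ and $i\in[k]^{d-h}$.
For an assignment $w\colon[k]^d\to\F_2$, let $w^{(0)}=w$.
Define the \emph{content} $w_\beta\in\F_2^k$ of each block and the arrays
$w^{(h)}\colon[q]^h\times[k]^{d-h}\to\F_2$ by
\[
w_\beta=w^{(h-1)}(j,\cdot\,,i),\qquad w^{(h)}(j,\cdot\,,i)=E(w_\beta).
\]
The \emph{positions} of $\beta$ are the pairs $v=(\beta,e)$ with $e\in[q]$.
The \emph{symbol} of $w$ at $v$ is $\hat w_v=I(w_\beta)_e$.
Given lists $L_v\subseteq\F_p$ for the positions of $\beta$, we say that $w$
\emph{fits at} $\beta$ if $w_\beta$ fits these lists.
\end{definition}

There are $b=\Theta(k^{d-1})$ blocks and $r=bq=\Theta(k^d)=\Theta(m)$ positions.

\begin{definition}
\label{def:ref}
A \emph{refutation} consists of a set $\Gamma$ of at most $\kappa$ blocks and
lists $L_v$ for their positions, such that the following holds for some set $Q$
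of at most $\kappa$ constraints: no assignment both satisfies $Q$ and fits at
all blocks of $\Gamma$.
Let $\Pi$ be the set of all refutations.
\end{definition}

\begin{lemma}
\label{lem:list}
The set $\Pi$ is non-empty, has size $2^{O(kp\kappa)}$, and can be listed in
time $2^{O(kp\kappa)}$.
\end{lemma}

\begin{proof}
One block with empty lists is a refutation.
There are $2^{O(kp\kappa)}$ choices of $\Gamma$, the lists and $Q$.
To check one, try all fitting contents for the blocks of $\Gamma$ and all values
of the variables of $Q$ that satisfy $Q$.
As $E$ is linear, Gaussian elimination decides whether some assignment has these
contents and values.
\end{proof}

\begin{lemma}
\label{lem:refute}
Let $\varphi$ be far from satisfiable.
Let lists $L_v$ be given for all positions, with $\sum_v|L_v|\le rp/\kappa$.
Then their restriction to some set $\Gamma$ of blocks is a refutation.
\end{lemma}

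\begin{proof}
Call a block \emph{heavy} if its lists have total size greater than $qp/2$.
At most $2b/\kappa$ blocks are heavy.
Let $\nu=\lceil10\log_2m\rceil$, and form each of
$S_1,\dots,S_d\subseteq[q]$ from $\nu$ uniform samples, all independent.
For a variable $i=(i_1,\dots,i_d)$, write $i_{>h}=(i_{h+1},\dots,i_d)$ and
\[
\Gamma(i)=\{(h,j,i_{>h})\mid h\in[d],\ j\in S_1\times\dots\times S_{h-1}\}.
\]
Call $i$ \emph{spoiled} if $\Gamma(i)$ contains a heavy block.
Call a constraint spoiled if one of its variables is.

Firstly, with probability $1-o(1)$, the following two conditions hold.
\begin{enumerate}[(i)]
\item For every block of level $h$ that is not heavy, and all distinct messages
$u,u'$ that fit its lists, $E(u)$ and $E(u')$ differ on $S_h$.
\item At most $\gamma m/2$ constraints are spoiled.
\end{enumerate}
Indeed, by Lemma~\ref{lem:codes}, (i) fails with probability at most
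$b(2p)^2(3/4)^\nu=O(m^3\cdot m^{-4})$.
A heavy block of level $h$ spoils at most $k^h(\nu/q)^{h-1}\le k\nu^{d-1}$
variables in expectation.
So the expected number of spoiled constraints is at most
$2\Delta bk\nu^{d-1}/\kappa=o(m)$, and (ii) follows by Markov's inequality.
Fix sets $S_h$ that satisfy both conditions.

Secondly, call the restriction of $w^{(d)}$ to $S_1\times\dots\times S_d$ the
\emph{anchor} of $w$.
Let $i$ be unspoiled, and let $w$ and $\tilde w$ have the same anchor and fit at
all blocks of $\Gamma(i)$.
We show, for $h=d,\dots,0$, that
\begin{equation}
\label{eq:agree}
w^{(h)}(j,i_{>h})=\tilde w^{(h)}(j,i_{>h})
\qquad\text{for all }j\in S_1\times\dots\times S_h .
\end{equation}
For $h=d$, this is the equality of the anchors.
Suppose it holds for some $h\ge1$, and let $\beta\in\Gamma(i)$ have level $h$.
Then $E(w_\beta)$ and $E(\tilde w_\beta)$ agree on $S_h$.
By (i), $w_\beta=\tilde w_\beta$.
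The entries $i_h$ of these contents give \eqref{eq:agree} for $h-1$.
For $h=0$, we obtain $w(i)=\tilde w(i)$.

Thus, for each of the at most $2^{\nu^d}$ anchors $a$, there is an assignment
$w^a$ with the following property: if $w$ has anchor $a$ and fits at all blocks
of $\Gamma(i)$ for an unspoiled $i$, then $w(i)=w^a(i)$.

Thirdly, by (ii), each $w^a$ violates at least $\gamma m/2$ unspoiled
constraints.
So, for any set of anchors, some unspoiled constraint is violated by $w^a$ for
at least a fraction $\gamma/2$ of them.
Greedily, we obtain a set $Q$ of $O(\nu^d)$ unspoiled constraints that no $w^a$
satisfies.
Let $\Gamma$ be the union of the sets $\Gamma(i)$ over the variables $i$ of $Q$.
Both $|Q|$ and $|\Gamma|$ are $O(\nu^{2d-1})$, and hence at most $\kappa$.
An assignment that fits at all blocks of $\Gamma$ agrees with some $w^a$ on the
variables of $Q$.
So it does not satisfy $Q$.
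\end{proof}

\subsection{Labeled Data}

In this section, we turn refutations into labeled data.
A term will propose lists of symbols.
The points of $A$ penalize long lists, and the points of $B$ refute short ones.

\begin{definition}
\label{def:data}
The \emph{planar} construction has the $n=rp^2$ variables $(v,a,\sigma)$, where
$v$ is a position and $a,\sigma\in\F_p$.
The \emph{cell} $(v,a)$ is the set $\{(v,a,\sigma)\mid\sigma\in\F_p\}$.
A \emph{stroke} at $v$ is a set $\{(v,a,\alpha a+\alpha')\mid a\in\F_p\}$ with
$\alpha,\alpha'\in\F_p$.

The \emph{flat} construction, which serves for the comparison with a single DNF,
has the $n=rp$ variables $(v,a)$.
Here, the cells and the strokes are the single variables.

In both constructions, let $z\in\{\lfloor p/2\rfloor,pk^2\}$.
Let $\mathcal S$ be the set of sequences of $z$ strokes with at most $p/2$
strokes in each block.
For $\omega\in\mathcal S$, let $x_\omega$ be the point that is zero exactly on
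the strokes of $\omega$.
For a refutation $\pi=(\Gamma,L)$, obtain $y_{\omega,\pi}$ from $x_\omega$ by
also setting to zero every cell $(v,a)$ such that $v$ is a position of a block
in $\Gamma$ and $a\notin L_v$.
Let
\[
A=\{x_\omega\mid\omega\in\mathcal S\},\qquad
B=\{y_{\omega,\pi}\mid\omega\in\mathcal S,\ \pi\in\Pi\}.
\]
The distribution $\mu$ chooses $\omega$ and $\pi$ uniformly and independently.
With equal probability, it returns $x_\omega$ with label $1$ or
$y_{\omega,\pi}$ with label $0$.
\end{definition}

By Lemmas~\ref{lem:codes} and~\ref{lem:list} and by $|\mathcal S|\le n^z$, we
can write down $A$, $B$ and $\mu$ in time $2^{O(k^{d-1})}=2^{O(m^{1-1/d})}$.

\begin{lemma}
\label{lem:yes}
Let $\varphi$ be satisfiable.
Then $(A,B)$ has a feasible pair in the planar construction, and a separating
DNF in the flat construction, with the following sizes.
\begin{enumerate}
\item If $z=\lfloor p/2\rfloor$, each form has length $rp$.
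\item If $z=pk^2$, each form has at most $n4^{k^2}$ terms.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ satisfy $\varphi$.
Consider vectors $\sigma$ with one entry $\sigma_\beta\in\F_p$ for each block.
Let the term $T_\sigma$ contain one unnegated variable for each position $v$ of
each block $\beta$.
This variable is $(v,\hat w_v,\sigma_\beta)$ in the planar construction and
$(v,\hat w_v+\sigma_\beta)$ in the flat construction.

Firstly, we cover $A$ by a set $\theta$ of such terms.
A stroke in block $\beta$ intersects $T_\sigma$ for exactly one value of
$\sigma_\beta$.
If $z<p$, the $p$ constant vectors $\sigma$ therefore suffice.
In general, let $\omega$ have $z_\beta\le p/2$ strokes in block $\beta$.
For uniform $\sigma$, the term $T_\sigma$ is true at $x_\omega$ with probability
at least $\prod_\beta(1-z_\beta/p)\ge4^{-z/p}$.
For $z=pk^2$, the expected number of points of $A$ that $n4^{k^2}$ random terms
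leave uncovered is thus at most $2^ne^{-n}<1$.

Secondly, let $\pi=(\Gamma,L)$ be a refutation.
By Def.~\ref{def:ref}, $w$ does not fit at some $\beta\in\Gamma$.
That is, for every shift $\sigma_\beta\in\F_p$, some position $v$ of $\beta$ has
$\hat w_v+\sigma_\beta\notin L_v$.
In the flat construction, this makes every $T_\sigma$ false at
$y_{\omega,\pi}$.

In the planar construction, the shift $0$ shows that $y_{\omega,\pi}$ is zero on
an entire cell $(v,\hat w_v)$.
Let $\theta'$ have one term for each position $v$, consisting of the $p$ negated
variables of the cell $(v,\hat w_v)$.
Then $\theta'$ is true on $B$ and has $r$ terms and length $rp$.
Every $T_\sigma$ contains an unnegated variable of each of these cells.
So no point satisfies both $\theta$ and $\theta'$.
\end{proof}

\begin{lemma}
\label{lem:no}
Let $\varphi$ be far from satisfiable, and let
$K=\frac18\exp(z/(2\kappa))$.
In both constructions, every DNF with at most $K$ terms has error greater than
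$1/(4|\Pi|)$ under $\mu$.
In particular, it does not separate $(A,B)$.
\end{lemma}

\begin{proof}
For a term $T$, let $L_v(T)$ be the set of all $a\in\F_p$ such that $T$ contains
an unnegated variable of the cell $(v,a)$.
Call $T$ \emph{wide} if $\sum_v|L_v(T)|>rp/\kappa$.

Firstly, we show that wide terms cover few of the points $x_\omega$.
Fix $v$, let $l=|L_v(T)|$, and pick one unnegated variable of $T$ in each of the
$l$ corresponding cells.
A uniform stroke at $v$ contains each of them with probability $1/p$, and any
two with probability at most $1/p^2$.
So it contains at least one with probability at least
$l/p-l^2/(2p^2)\ge l/(2p)$.
By averaging over $v$, a uniform stroke contains an unnegated variable of a
given wide term with probability at least $1/(2\kappa)$.

A sequence of $z$ independent uniform strokes lies in $\mathcal S$ with
probability at least $1/2$.
This is clear for $z\le p/2$.
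For $z=pk^2$, some block receives more than $p/2$ strokes with probability at
most $b(2ek^2/b)^{p/2}=o(1)$, as $b\ge k^4$.
Hence, a wide term is true at $x_\omega$ for at most a fraction
$2\exp(-z/(2\kappa))$ of all $\omega\in\mathcal S$.
The wide terms of the DNF together cover a fraction of at most $1/4$.

Secondly, consider any other $\omega$.
If the DNF does not err at $x_\omega$, it has a term $T$ that is true at
$x_\omega$ and not wide.
By Lemma~\ref{lem:refute}, some refutation $\pi$ has the lists $L_v(T)$.
The additional zeros of $y_{\omega,\pi}$ lie in cells without an unnegated
variable of $T$.
So $T$ is true at $y_{\omega,\pi}$, and the DNF errs there.
In total, the error is at least $\frac34\cdot\frac1{2|\Pi|}$.
\end{proof}

\subsection{Lower Bounds}

In this section, we choose $d$ and $z$.
Throughout, $0<\delta<1/3$ is an arbitrary constant.
Note that $n=\Theta(k^{3d-8})$ in the planar construction and
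$n=\Theta(k^{2d-4})$ in the flat construction.

\begin{theorem}
\label{thm:hard}
Under ETH, no polynomial-time algorithm solves either of the following tasks.
\begin{enumerate}
\item Given labeled data having a feasible pair of length at most $n$, find a
separating DNF with at most $2^{n^{1/3-\delta}}$ terms.
\item Given labeled data having a separating DNF of length at most $n$, find a
separating DNF with at most $2^{n^{1/2-\delta}}$ terms.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the planar construction for (1) and the flat construction for (2), with
$z=\lfloor p/2\rfloor$.
Then $\ln K=k^{d-4-o(1)}$.
As $d$ grows, $(d-4)/(3d-8)$ tends to $1/3$ and $(d-4)/(2d-4)$ tends to $1/2$.
So, for large $d$, the permitted number of terms is at most $K$.

Given $\varphi$, construct $(A,B)$, and reject if $A\cap B\neq\emptyset$.
Otherwise, run the algorithm within its time bound, and accept iff it returns a
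separating DNF with at most $K$ terms.
By Lemma~\ref{lem:yes}(1), we accept if $\varphi$ is satisfiable.
By Lemma~\ref{lem:no}, we reject if $\varphi$ is far from satisfiable.
The time is $2^{O(m^{1-1/d})}$, which contradicts Theorem~\ref{thm:pcp}.
\end{proof}

\begin{theorem}
\label{thm:pairhard}
Under ETH, no polynomial-time algorithm approximates
\textsc{partial-separation} within the factor $n^{\OPT^{1/2-\delta}}$, and none
does so within the factor $2^{n^{1/3-\delta}}$.
\end{theorem}

\begin{proof}
Use the planar construction with $z=\lfloor p/2\rfloor$.
If $\varphi$ is satisfiable, then $\OPT\le2rp=O(k^{2d-4})$.
For large $d$, the product of $\OPT$ and either factor is at most $K$.
By Remark~\ref{rem}a, the first form of the output is then a separating DNF with
at most $K$ terms.
Conclude as in the proof of Theorem~\ref{thm:hard}.
\end{proof}

\begin{theorem}
\label{thm:pac}
Assume the randomized ETH, and let $c>0$ be any constant.
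No algorithm learns pairs by DNFs in time
$\exp(n^{1/3-\delta}\log^c(ns))\,\varepsilon^{-c}$.
The same holds for learning DNFs by DNFs, with $1/2$ in place of $1/3$.
\end{theorem}

\begin{proof}
Use the planar and the flat construction, respectively, with
\[
z=pk^2,\qquad s=n4^{k^2},\qquad\varepsilon=1/(4|\Pi|).
\]
Then $\ln K=k^{d-2-o(1)}$ and $\log(ns)=O(k^2)$.
By Lemma~\ref{lem:list}, $\ln(1/\varepsilon)\le k^{d-3+o(1)}$.
Choose $d$ so large that both $(3d-8)(1/3-\delta)+2c$ and
$(2d-4)(1/2-\delta)+2c$ are at most $d-3$.
The time bound of the learner is then at most $\exp(k^{d-3+o(1)})\le K$.
In particular, its output has at most $K$ terms.

Run the learner within this bound on examples from $\mu$, which fair coins can
sample up to a negligible statistical error.
Compute the error of its output by enumeration, and accept iff it is at most
$\varepsilon$.
By Lemma~\ref{lem:yes}(2), a satisfiable formula is accepted with probability at
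least $2/3-o(1)$.
By Lemma~\ref{lem:no}, a formula far from satisfiable is never accepted.
The time is $2^{O(m^{1-1/d})}$, which contradicts Theorem~\ref{thm:pcp}.
\end{proof}

\section{Conclusion}

We have shown that a consistent DNF for data labeled by a pair of
non-contradicting DNFs can be found with the exponent $1/3$.
Under ETH, this exponent is optimal, and it is smaller than the exponent for
data labeled by one DNF.
Thus, the hypothesis of \citet{SA} holds for learning with a DNF as the output.
For \textsc{partial-separation}, where the output is a pair, the exponent is
$1/2$ in terms of the optimum.

Two questions remain open.
Firstly, in terms of $n$, the exponent of \textsc{partial-separation} lies
between $1/3$ and $1/2$, and we have not determined it.
Secondly, whereas Theorems~\ref{thm:hard} and~\ref{thm:pairhard} concern forms
of length at most $n$, Theorem~\ref{thm:pac} uses forms of superpolynomial size
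and an exponentially small error.
It does not exclude faster learning at constant error.

\begin{thebibliography}{99}
\small

\bibitem[Alekhnovich et~al.(2008)]{ABFKP}
M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~Klivans, and T.~Pitassi.
The complexity of properly learning simple concept classes.
\emph{J. Comput. Syst. Sci.}, 74(1), 2008.

\bibitem[Angluin(1990)]{An}
D.~Angluin.
Negative results for equivalence queries.
\emph{Machine Learning}, 5, 1990.

\bibitem[Barto and Kozik(2022)]{BK}
L.~Barto and M.~Kozik.
Combinatorial gap theorem and reductions between promise CSPs.
In \emph{SODA}, 2022.

\bibitem[Ben-Sasson and Sudan(2008)]{BS}
E.~Ben-Sasson and M.~Sudan.
Short PCPs with polylog query complexity.
\emph{SIAM J. Comput.}, 38(2), 2008.

\bibitem[Blumer et~al.(1987)]{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth.
Occam's razor.
\emph{Inf. Process. Lett.}, 24(6), 1987.

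\bibitem[Bshouty(1995)]{Bs}
N.~Bshouty.
Exact learning Boolean functions via the monotone theory.
\emph{Inf. Comput.}, 123(1), 1995.

\bibitem[Cavalar et~al.(2026)]{CRGS}
B.~Cavalar, S.~F. de~Rezende, M.~Gray, and R.~Santhanam.
ETH-hardness of learning monotone circuits and approximating their size.
arXiv:2607.12331, 2026.

\bibitem[Diakonikolas et~al.(2025)]{DKR}
I.~Diakonikolas, D.~M. Kane, and L.~Ren.
Faster algorithms for agnostically learning disjunctions and their implications.
arXiv:2504.15244, 2025.

\bibitem[Dinur(2007)]{Di}
I.~Dinur.
The PCP theorem by gap amplification.
\emph{J. ACM}, 54(3), 2007.

\bibitem[Ehrenfeucht and Haussler(1989)]{EH}
A.~Ehrenfeucht and D.~Haussler.
Learning decision trees from random examples.
\emph{Inf. Comput.}, 82(3), 1989.

\bibitem[Gopalan et~al.(2011)]{GGR}
P.~Gopalan, V.~Guruswami, and P.~Raghavendra.
List decoding tensor products and interleaved codes.
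\emph{SIAM J. Comput.}, 40(5), 2011.

\bibitem[Hellerstein et~al.(2012)]{HKSS}
L.~Hellerstein, D.~Kletenik, L.~Sellie, and R.~Servedio.
Tight bounds on proper equivalence query learning of DNF.
In \emph{COLT}, 2012. arXiv:1111.1124.

\bibitem[Hemenway et~al.(2017)]{HRW}
B.~Hemenway, N.~Ron-Zewi, and M.~Wootters.
Local list recovery of high-rate tensor codes and applications.
In \emph{FOCS}, 2017.

\bibitem[Impagliazzo et~al.(2001)]{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem[Klivans and Servedio(2004)]{KS}
A.~Klivans and R.~Servedio.
Learning DNF in time $2^{\tilde O(n^{1/3})}$.
\emph{J. Comput. Syst. Sci.}, 68(2), 2004.

\bibitem[Lin and Zheng(2026)]{LZ}
B.~Lin and X.~Zheng.
Near-logarithmic inapproximability of parameterized set cover.
arXiv:2609.19623, 2026.

\bibitem[Papadimitriou and Yannakakis(1991)]{PY}
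C.~Papadimitriou and M.~Yannakakis.
Optimization, approximation, and complexity classes.
\emph{J. Comput. Syst. Sci.}, 43(3), 1991.

\bibitem[Pitt and Valiant(1988)]{PV}
L.~Pitt and L.~Valiant.
Computational limitations on learning from examples.
\emph{J. ACM}, 35(4), 1988.

\bibitem[Stein and Andres(2021)]{SA}
D.~Stein and B.~Andres.
Inapproximability of a pair of forms defining a partial Boolean function.
arXiv:2102.04703, 2021.

\bibitem[Umans(1999)]{Um}
C.~Umans.
Hardness of approximating $\Sigma_2^p$ minimization problems.
In \emph{FOCS}, 1999.

\end{thebibliography}

\end{document}
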